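\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\av}{\overline{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Counting proofs of lower bounds on the average distance
of small binary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mounits showed that the least possible average Hamming distance
$\beta(n,M)$ among $M$ distinct binary words of length $n$ satisfies
$\lim_{n\to\infty}\beta(n,2n)=5/2$. His proof uses linear programming and
estimates for Krawtchouk polynomials. We replace these tools by one double
count of the pairs of codewords at distances two and four. It gives
$\beta(n,M)\geq 7/2-6/N-2(N-2)/M$ for $1\leq M\leq 2^n$ and every even
$N\geq 4$ with $N>n$. The limit follows, as do both of Mounits' bounds for
codes of linear size, with their exact constants. A second, still shorter
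argument proves the limit with a weaker error term.
\end{abstract}

\noindent {\bf Keywords:} Binary codes, average distance, double counting,
perfect matchings

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Write $d(x,y)$ for the number of coordinates in which two words
$x,y\in\{0,1\}^n$ differ, and $wt(x)$ for the number of ones in $x$. Words
are added modulo $2$, and $e_i$ is the word whose only one is in coordinate
$i$. A set $\cC\subseteq\{0,1\}^n$ of $M$ words is an $(n,M)$ code; we
always assume $n\geq1$ and $1\leq M\leq 2^n$. The quantities of interest are
\begin{align*}
\av(\cC)=\frac{1}{M^2}\sum_{x,y\in\cC}d(x,y)
\qquad\text{and}\qquad
\beta(n,M)=\min_{\cC}\av(\cC),
\end{align*}
where the minimum runs over all $(n,M)$ codes.

Ahlswede and Katona \cite{AhlKat} asked for the value of $\beta(n,M)$, and
K\"undgen \cite{Kun} surveys the constructions. The answer for $M\leq n+1$
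is due to Jaeger, Khelladi and Mollard \cite{JaeKheMol}. At the other end of
the range, subcubes are optimal for $M=2^{n-1}$ (Alth\"ofer and Sillke
\cite{AltSil}), for $M=2^{n-2}$ (Fu, Wei and Yeung \cite{FuWeiYeu}) and for
$M=2^{n-3}$ (Fang and Huang \cite{FanHua}). Further bounds for codes of
exponential size appear in \cite{AhlAlt,XiaFu,YuTan,Yu}.

Codes whose size is linear in $n$ were treated by Mounits \cite{Mou}, who
obtained the following three results (Theorems 12--14 in the arXiv version).

\begin{theorem}\label{thm:first}\cite{Mou}
\begin{align*}
\beta(n,M)\geq
\begin{cases}
\frac{3n}{n+2}-\frac{n}{M} & \text{for even } n,\\[4pt]
\frac{3(n+1)}{n+3}-\frac{n+1}{M} & \text{for odd } n.
\end{cases}
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:second}\cite{Mou}
If $n>3$, then
\begin{align*}
\beta(n,M)\geq
\begin{cases}
\frac{7n+2}{2(n+2)}-\frac{2n}{M} & \text{for } n\equiv0\pmod 4,\\[4pt]
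\frac{7n-5}{2(n+1)}-\frac{2(n-1)}{M} & \text{for } n\equiv1\pmod 4,\\[4pt]
\frac{7n+16}{2(n+4)}-\frac{2(n+2)}{M} & \text{for } n\equiv2\pmod 4,\\[4pt]
\frac{7n+9}{2(n+3)}-\frac{2(n+1)}{M} & \text{for } n\equiv3\pmod 4.
\end{cases}
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:limit}\cite{Mou}
\begin{align*}
\lim_{n\to\infty}\beta(n,2n)=\frac52 .
\end{align*}
\end{theorem}

The lower bounds in \cite{Mou} come from feasible solutions of a dual linear
program built on Delsarte's inequalities \cite{Del}. Feasibility has to be
checked at every distance from $1$ to $n$. For each of Theorems
\ref{thm:first} and \ref{thm:second} this takes an inductive estimate for
Krawtchouk polynomials, an estimate for ratios of binomial coefficients, and
separate computations near both ends of the range. Later accounts
\cite{YuTan,Yu} quote Theorem \ref{thm:limit} from \cite{Mou}, and we know
of no other proof of it.

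Here all three theorems are deduced from a single counting lemma, which says
that many pairs of codewords at distance two force many pairs at distance
four. No outside result is used. The lemma averages over perfect matchings,
in the manner of Katona's proof of the Erd\H{o}s--Ko--Rado theorem
\cite{Kat}. Its first step bounds the number of pairs of disjoint edges in a
graph, a quantity whose exact minimum was found in \cite{AhlKat2}. Other
bounds on the number of pairs at distance two can be found in
\cite{RasRay,MudSchZak}. The code that gives the upper bound in Theorem
\ref{thm:limit} is the one used by Mounits.

Section \ref{sec:prelim} records two standard formulas for $\av(\cC)$.
Section \ref{sec:count} contains the counting lemma and the proofs of
Theorems \ref{thm:first}--\ref{thm:limit}. Section \ref{sec:direct} gives an
independent shortcut to the lower bound in Theorem \ref{thm:limit}, for the
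reader who wants only the limit.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

For an $(n,M)$ code $\cC$, define $A_i$ so that $MA_i$ is the number of
ordered pairs of codewords at distance $i$. Sorting the pairs by distance
gives
\begin{align}\label{eq:distances}
\sum_{i\geq1}A_i=M-1
\qquad\text{and}\qquad
\sum_{i\geq1}iA_i=M\,\av(\cC).
\end{align}
Let $p_i$ be the fraction of codewords with a one in coordinate $i$. A
fraction $2p_i(1-p_i)$ of the ordered pairs differ in that coordinate, so
\begin{align}\label{eq:columns}
\av(\cC)=\sum_{i=1}^n2p_i(1-p_i).
\end{align}
In particular, each coordinate contributes at most $1/2$ to $\av(\cC)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounds from pairs at distance two}\label{sec:count}

\begin{lemma}\label{lem:count}
If $N\geq4$ is even, then every $(N,M)$ code $\cC$ satisfies
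\begin{align*}
A_2\leq N-4+\frac{3M}{N}.
\end{align*}
\end{lemma}

\begin{proof}
For $c\in\cC$, let $G_c$ be the graph on $\{1,\dots,N\}$ in which distinct
$i$ and $j$ are adjacent when $c+e_i+e_j\in\cC$. Let $m_c$ be its number of
edges and $s_c$ its number of unordered pairs of disjoint edges.

Choose a perfect matching of the complete graph on $\{1,\dots,N\}$ uniformly
at random. It contains a given edge with probability $1/(N-1)$, and two
given disjoint edges with probability $1/((N-1)(N-3))$. The number $k$ of
edges it shares with $G_c$ satisfies $k\leq1+\binom k2$, because
$(k-1)(k-2)\geq0$ for every integer $k$. Taking expectations and multiplying
by $N-1$, we get
\begin{align}\label{eq:graph}
m_c\leq N-1+\frac{s_c}{N-3}.
\end{align}

Now sum over $c\in\cC$. By definition $\sum_c m_c=MA_2$. The number $s_c$
counts the unordered pairs $\{x,y\}\subseteq\cC$ with $d(x,y)=4$ and
$d(c,x)=d(c,y)=2$. The code has $MA_4/2$ unordered pairs at distance four,
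and for each of them exactly $\binom42=6$ words are at distance two from
both members. Hence $\sum_c s_c\leq3MA_4$, and (\ref{eq:graph}) yields
\begin{align}\label{eq:A2A4}
A_2\leq N-1+\frac{3A_4}{N-3}.
\end{align}
By (\ref{eq:distances}) we have $A_4\leq M-1-A_2$. Substituting this and
multiplying by $N-3$ gives $NA_2\leq N(N-4)+3M$.
\end{proof}

A parity bit turns the lemma into a bound on the average distance.

\begin{theorem}\label{thm:main}
For every even $N\geq4$ with $N>n$,
\begin{align}\label{eq:main}
\beta(n,M)\geq\frac72-\frac6N-\frac{2(N-2)}{M}.
\end{align}
\end{theorem}

\begin{proof}
Given an $(n,M)$ code $\cC$, append to each codeword its parity bit and
$N-n-1$ zeros. The resulting $(N,M)$ code $\cC'$ has
$\av(\cC')\leq\av(\cC)+1/2$ by (\ref{eq:columns}). All distances in $\cC'$
are even, so a nonzero distance is either $2$ or at least $4$. Applying
(\ref{eq:distances}) and Lemma \ref{lem:count} to $\cC'$, we find
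\begin{align*}
M\,\av(\cC')\geq 4(M-1)-2A_2\geq 4M-\frac{6M}{N}-2(N-2).
\end{align*}
Divide by $M$ and subtract $1/2$.
\end{proof}

The three theorems of Mounits now follow by choosing $N$.

\begin{proof}[Proof of Theorem \ref{thm:first}]
If $\cC$ is an $(n,M)$ code, then $\cC\times\{0,1\}$ is an $(n+1,2M)$ code
with average distance $\av(\cC)+1/2$, by (\ref{eq:columns}). So Theorem
\ref{thm:main} gives
\begin{align*}
\beta(n,M)\geq3-\frac6N-\frac{N-2}{M}
\qquad\text{for every even } N\geq n+2 .
\end{align*}
Take $N=n+2$ when $n$ is even and $N=n+3$ when $n$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
The four cases, in the order listed, are (\ref{eq:main}) with $N=n+2$,
$n+1$, $n+4$ and $n+3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We show that, for $n\geq2$,
\begin{align}\label{eq:twosided}
\frac52-\frac{6}{n+2}\leq\beta(n,2n)\leq\frac52-\frac{4n-2}{n^2}.
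\end{align}
For even $n$ the left inequality is (\ref{eq:main}) with $N=n+2$. For odd
$n$, the choice $N=n+1$ gives the bound $5/2-6/(n+1)+1/n$, which suffices
because $(n+1)(n+2)\geq6n$.

For the right inequality, take the $2n$ words that have at most a single one
among their last $n-1$ coordinates. Here $p_1=1/2$ and $p_i=1/n$ for
$i\geq2$. By (\ref{eq:columns}), the average distance of this code is
\[
\frac12+\frac{2(n-1)^2}{n^2}=\frac52-\frac{4n-2}{n^2}.\qedhere
\]
\end{proof}

Theorem \ref{thm:second} uses only values $N\equiv2\pmod4$. If $n>3$ and
$n\equiv2,3\pmod4$, then the least even $N>n$ is smaller by two than the
value used there, and it gives a strictly better bound when $M<N(N+2)/3$.
For instance, (\ref{eq:main}) gives $\beta(7,16)\geq2$, which a subcube
attains, while Theorem \ref{thm:second} gives $19/10$.

The agreement of the constants with those of \cite{Mou} has an explanation,
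which the proofs above do not need. Delsarte's inequality of degree $N/2$
for a code of length $N$ reads
\begin{align*}
1-\frac{A_2}{N-1}+\frac{3A_4}{(N-1)(N-3)}-\cdots\geq0,
\end{align*}
and Mounits works with Krawtchouk polynomials of about this degree.
Inequality (\ref{eq:A2A4}) shows directly that the first three terms already
have a nonnegative sum, so the later terms never have to be estimated.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A bound from coordinate frequencies}\label{sec:direct}

The lower bound in Theorem \ref{thm:limit} can also be read off from
(\ref{eq:columns}) alone. We compare a linear function determined by the
$p_i$ with a fixed threshold, a device used for large codes in
\cite{Yu,FanHua}. With the threshold $3$, only words of weight at most two
matter.

\begin{theorem}\label{thm:direct}
For $1\leq M\leq2^n$,
\begin{align*}
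\beta(n,M)\geq3-\frac{n+27}{M}.
\end{align*}
\end{theorem}

\begin{proof}
Let $\cC$ be an $(n,M)$ code; we may assume $\av(\cC)\leq3$. Complementing a
coordinate preserves distances, so we may also assume that all $p_i\leq1/2$.
Put
\begin{align*}
w=\sum_{i=1}^np_i
\qquad\text{and}\qquad
q(x)=\sum_{i:\,x_i=1}2(1-p_i).
\end{align*}
By (\ref{eq:columns}), the mean of $q$ over $\cC$ is $\av(\cC)$, and
$w\leq\av(\cC)\leq3$. Moreover,
\begin{align*}
3-q(x)\leq
\begin{cases}
3 & \text{if } wt(x)=0,\\
1+2p_i & \text{if } x=e_i,\\
4p_ip_j & \text{if } x=e_i+e_j,\ i<j,\\
0 & \text{if } wt(x)\geq3.
\end{cases}
\end{align*}
The first two cases are equalities, the third is $(1-2p_i)(1-2p_j)\geq0$,
and the fourth holds because $q(x)\geq wt(x)$. The right-hand sides are
nonnegative, so their sum over $\cC$ is at most their sum over all words.
Therefore
\[
M\bigl(3-\av(\cC)\bigr)\leq3+(n+2w)+2w^2\leq n+27.\qedhere
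\]
\end{proof}

For $M=2n$ this gives $\beta(n,2n)\geq5/2-27/(2n)$. Together with the code
used for (\ref{eq:twosided}), it proves Theorem \ref{thm:limit} again.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
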